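\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\LARGE Sharp sampling conditions for least squares estimators\\[2mm] under small fractional noise}

\vspace{4mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A differential equation perturbed by fractional noise of size $\eps$ and Hurst index $H\in(0,1)$ is observed at $n$ equidistant times. Under explicit nondegeneracy conditions, the least squares estimator of the drift is strongly consistent if and only if $\eps^2n^{1-2H}\to0$, and it has its usual centred normal limit if and only if $n\eps\to\infty$ and $\eps n^{1-2H}\to0$. This holds in any dimension, for additive and multiplicative noise. We also describe the estimator outside these ranges, find a second transition at $H=1/4$ when the divergence of the drift is free of the parameter, and give a modified estimator that needs no relation between $n$ and $\eps$.
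\end{abstract}

\section{Introduction}
Let $W$ be an $r$-dimensional fractional Brownian motion with Hurst index $H\in(0,1)$ on a probability space $(\Omega,\mathcal F,P)$, and let $X$ be the $\R^m$-valued solution of
\begin{equation}\label{sde}
dX_t=b(X_t,\theta_0)\,dt+\eps\,\sigma(X_t)\,dW_t\quad(0\le t\le1),\qquad X_0=x_0 .
\end{equation}
The parameter $\theta_0\in\Theta\subset\R^d$ is to be estimated from $(X_{k/n})_{k=0}^n$ as $n\to\infty$ and $\eps\to0$. We ask exactly which relations between $n$ and $\eps$ make the least squares estimator (LSE) consistent and asymptotically normal.

Small Brownian noise is treated by Kutoyants \cite{Ku} for continuous observations, and by S{\o}rensen and Uchida \cite{SU}, Gloter and S{\o}rensen \cite{GS} and Guy \textit{et al.} \cite{GLV} for discrete ones. Long \textit{et al.} \cite{LSS} analyse the LSE under small L\'evy noise. For small fractional noise, likelihood methods based on a continuous record are available (see Nakajima and Shimizu \cite{NS}; Nakajima \cite{Na}). Bourguin \textit{et al.} \cite{BGS} study trajectory fitting and minimum contrast estimators from discrete data for $H>1/2$, and Gloter and Yoshida \cite{GY1,GY2} study related estimators for Volterra equations.

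The closest work is that of Nakajima, Nakamura and Shimizu \cite{NNS}, who consider the LSE for $m=r=1$ and $\sigma=1$. For $H\le1/2$ they prove strong consistency when $\eps^2n^{1-H}\to0$, and almost sure convergence of the normalised error to a Gaussian vector when $n\eps\to\infty$ and $\eps n^{1-H}\to0$. We know of no weaker conditions for this estimator. For particle systems, Amorino \textit{et al.} \cite{APS} observe that a left-point contrast contains a term of order $n^{1-2H}$, and avoid it by a trapezoidal rule when $H>1/4$.

Our conditions for $H\le1/2$ are compared with those of \cite{NNS} below. The last column is in addition to $n\eps\to\infty$. Each of our conditions is necessary as well as sufficient, unless an explicit constant vanishes.
\begin{center}
\begin{tabular}{lll}
\hline
 & consistency & centred normal limit\\
\hline
\cite{NNS}: scalar, additive noise & $\eps^2n^{1-H}\to0$ & $\eps n^{1-H}\to0$\\
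Theorems \ref{T1} and \ref{T3}: general model & $\eps^2n^{1-2H}\to0$ & $\eps n^{1-2H}\to0$\\
Theorem \ref{T4}, $H<1/4$ & $\eps^2n^{1/2-2H}\to0$ & $\eps n^{1/2-2H}\to0$\\
Theorem \ref{T4}, $H=1/4$ & $\eps^2\sqrt{\log n}\to0$ & $\eps\sqrt{\log n}\to0$\\
Theorem \ref{T4}, $H>1/4$ & none & none\\
\hline
\end{tabular}
\end{center}
Theorem \ref{T4} concerns convergence in probability, for additive noise and drifts whose divergence is free of $\theta$. Theorem \ref{T2} gives an almost sure Gaussian limit around a deterministic centre, even where the LSE is inconsistent. Theorem \ref{T5} removes all conditions on $(n,\eps)$ by modifying the estimator.

The main step is Proposition \ref{P}, an almost sure expansion of the rough part of the contrast that is valid for all $(n,\eps)$. Its proof uses controlled paths (see Gubinelli \cite{Gu}) in the discrete form developed by Liu and Tindel \cite{LT}. Higher order terms carry higher powers of $\eps$, and for this reason a second order expansion suffices for every $H$. The transition at $H=1/4$ comes from the divergence of the L\'evy area. Central limit theorems for that divergence are due to Unterberger \cite{Un} for $H<1/4$ and to Nourdin \cite{No} for $H=1/4$; we prove the weighted discrete version that we need.

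Section 2 contains the statements and Section 3 the proofs. Section 4 compares our formulas with the simulations reported in \cite{NNS}.

\section{Main results}
Put $t_k=k/n$, $\delta y_{st}=y_t-y_s$ and $\Delta_ky=\delta y_{t_kt_{k+1}}$. Unless indicated otherwise, sums over $k$ run from $0$ to $n-1$. The LSE $\hat\theta_{n,\eps}$ is any measurable minimiser over $\overline\Theta$ of
\[
Q_{n,\eps}(\theta)=n\sum_k\Big|\Delta_kX-\frac1nb(X_{t_k},\theta)\Big|^2 .
\]
Limits are taken along an arbitrary deterministic sequence with $n\to\infty$ and $\eps\to0$. The null sets in our almost sure statements do not depend on the sequence. Throughout,
\[
\kappa=\eps^2n^{1-2H}.
\]

Let $x^\theta$ solve $\dot x^\theta_t=b(x^\theta_t,\theta)$ with $x_0^\theta=x_0$, and write $x=x^{\theta_0}$. Let $Y$ be the Gaussian process given by
\[
dY_t=\partial_xb(x_t,\theta_0)Y_t\,dt+\sigma(x_t)\,dW_t,\qquad Y_0=0 .
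\]
Integrals of Lipschitz functions against continuous paths are Riemann--Stieltjes integrals. We set
\[
\tau(\xi,\theta)=\tr\big(\sigma(\xi)^\top\partial_xb(\xi,\theta)\sigma(\xi)\big),
\]
which is the divergence of the drift when $\sigma=\mathrm{Id}$, and
\begin{gather*}
K(\theta)=\int_0^1|b(x_t,\theta)-\dot x_t|^2dt,\qquad
K_n(\theta)=\frac1n\sum_k|b(x_{t_k},\theta)-n\Delta_kx|^2,\\
D(\theta)=\int_0^1\tau(x_t,\theta)\,dt,\qquad F_\nu=(1-\nu)K+\nu D\quad(0\le\nu\le1).
\end{gather*}
We denote by $\bar\theta_{n,\eps}$ a deterministic minimiser of $K_n+\kappa D$ over $\overline\Theta$. Finally, with $\phi_t=\partial_\theta b(x_t,\theta_0)\in\R^{m\times d}$,
\[
I=\int_0^1\phi_t^\top\phi_t\,dt,\qquad S=\int_0^1\phi_t^\top\sigma(x_t)\,dW_t,\qquad
A=\int_0^1\phi_t^\top\ddot x_t\,dt,\qquad B=\nabla D(\theta_0).
\]

Our assumptions are the following.
\begin{itemize}
\item[(A1)] $\Theta$ is open and bounded.
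\item[(A2)] $K(\theta)>0$ for $\theta\in\overline\Theta\setminus\{\theta_0\}$.
\item[(A3)] $b$ and $\partial_xb$ are continuous on $\R^m\times\overline\Theta$, $|b(\xi,\theta)|\le c(1+|\xi|)$, and $\partial_xb$ is locally Lipschitz in $\xi$, uniformly in $\theta$. Either $\sigma$ is constant, or $\sigma$ and $b(\cdot,\theta_0)$ are $C^\infty$.
\item[(A4)] The derivatives $\partial_x^i\partial_\theta^jb$ with $i,j\le2$ exist and are continuous on $\R^m\times\Theta$.
\item[(A5)] $I$ is positive definite.
\end{itemize}
For $m=r=1$ and $\sigma=1$ these ask no more than the assumptions of \cite{NNS}, except that we minimise over $\overline\Theta$, so that a minimiser exists, and state (A2) accordingly.

Fix $\alpha\in(2H/3,H)$ with $1/\alpha\notin\mathbb N$, and with $\alpha>1/2$ if $H>1/2$. When $\sigma$ is not constant, \eqref{sde} is a rough differential equation driven by a weakly geometric $\alpha$-H\"older lift $\mathbf W$ of $W$. There is a canonical lift for $H>1/4$ (see \cite{FV}), and lifts exist for smaller $H$ too (see \cite{NT}). Any of them may be used. By Lemma \ref{L1}, almost surely the solution exists on $[0,1]$ for all small $\eps$. Estimators are given an arbitrary value wherever they are undefined.

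\begin{thm}\label{T1}
Assume (A1)--(A3).
\begin{itemize}
\item[(1)] If $\kappa/(1+\kappa)\to\nu\in[0,1]$, then almost surely every limit point of $\hat\theta_{n,\eps}$ minimises $F_\nu$ over $\overline\Theta$.
\item[(2)] If $\eps^2n^{1-2H}\to0$, then $\hat\theta_{n,\eps}\to\theta_0$ a.s.
\item[(3)] Conversely, if (A4) holds, $B\ne0$ and $\hat\theta_{n,\eps}\to\theta_0$ in probability, then $\eps^2n^{1-2H}\to0$.
\end{itemize}
\end{thm}

The fluctuations are described by the centred Gaussian vectors
\begin{align*}
G(\theta)&=\int_0^1\partial_\theta b(x_t,\theta)^\top dY_t-\int_0^1\partial_\xi\big\{\partial_\theta b(\xi,\theta)^\top(b(\xi,\theta)-\dot x_t)\big\}\big|_{\xi=x_t}Y_t\,dt,\\
\widetilde G(\theta)&=\int_0^1\partial_x\nabla_\theta\tau(x_t,\theta)\,Y_t\,dt .
\end{align*}
The equation for $Y$ shows that $G(\theta_0)=S$.

\begin{thm}\label{T2}
Assume (A1)--(A4) and $\kappa/(1+\kappa)\to\nu\in[0,1]$. Suppose that $F_\nu$ has a unique minimiser $\theta_\nu$ over $\overline\Theta$, that $\theta_\nu\in\Theta$, and that $J=\nabla^2F_\nu(\theta_\nu)$ is invertible. Then
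\[
\eps^{-1}(\hat\theta_{n,\eps}-\bar\theta_{n,\eps})\to J^{-1}\big\{2(1-\nu)G(\theta_\nu)-\nu\widetilde G(\theta_\nu)\big\}\quad\text{a.s.}
\]
\end{thm}

\begin{thm}\label{T3}
Assume (A1)--(A5).
\begin{itemize}
\item[(1)] If $\kappa\to0$, then $\eps^{-1}(\hat\theta_{n,\eps}-\bar\theta_{n,\eps})\to I^{-1}S$ a.s., and
\begin{equation}\label{bias}
\eps^{-1}(\bar\theta_{n,\eps}-\theta_0)=\frac12\big(I+o(1)\big)^{-1}\Big\{\frac{A+o(1)}{n\eps}-\eps n^{1-2H}B\Big\}.
\end{equation}
\item[(2)] If $n\eps\to\infty$ and $\eps n^{1-2H}\to0$, then almost surely
\begin{equation}\label{main}
\eps^{-1}(\hat\theta_{n,\eps}-\theta_0)\to I^{-1}S .
\end{equation}
\item[(3)] Conversely, suppose that \eqref{main} holds in law. If $A\neq0$, then $n\eps\to\infty$. If $B\ne0$, then $\eps n^{1-2H}\to0$.
\end{itemize}
\end{thm}

For the Ornstein--Uhlenbeck model $b(\xi,\theta)=-\theta\xi$, $\sigma=1$, we have $A=-\theta_0^2I$ and $B=-1$. So the conditions are already sharp within the class of \cite{NNS}. On the other hand, $B=0$ for Hamiltonian drifts with $\sigma=\mathrm{Id}$. Such models are covered by the next assumption.
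\begin{itemize}
\item[(A6)] $\sigma$ is constant, $b$ extends to a $C^\infty$ function on $\R^m\times\R^d$ whose derivatives have polynomial growth, and $\tau(\xi,\theta)=\tau(\xi,\theta_0)$ for all $\xi\in\R^m$ and $\theta\in\Theta$.
\end{itemize}
Let $\rho(l)=\frac12(|l+1|^{2H}+|l-1|^{2H}-2|l|^{2H})$. Put $v_n=1$ for $H>1/4$, and
\[
\begin{array}{llll}
H=1/4:& v_n=\sqrt{1+\log n},& c_+=0,& c_-=1/4,\\[1mm]
H<1/4:& v_n=n^{1/2-2H},& c_+=\frac12\sum_{l\in\mathbb Z}\rho(l)^2,& c_-=\sum_{l\ge1}|\rho(l)|\,(2l^{2H}-1+\rho(l)).
\end{array}
\]
For $H\le1/4$ and a path $M$ of $r\times r$ matrices, let
\[
\Sigma(M)=\int_0^1\big(c_+|M_t^+|^2+c_-|M_t^-|^2\big)dt,\qquad M^\pm=\tfrac12(M\pm M^\top),
\]
where $|\cdot|$ is the Frobenius norm. Define a symmetric $d\times d$ matrix $\Gamma$ by
$u^\top\Gamma u=\Sigma\big(\sum_iu_i\,\sigma^\top\partial_x\partial_{\theta_i}b(x_\cdot,\theta_0)\,\sigma\big)$.

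\begin{thm}\label{T4}
Assume (A1)--(A6) and $H<1/2$.
\begin{itemize}
\item[(1)] If $\eps^2v_n\to0$, then $\hat\theta_{n,\eps}\to\theta_0$ in probability, and
\begin{equation}\label{second}
\hat\theta_{n,\eps}-\theta_0=I^{-1}\Big(\eps S+\frac A{2n}+\eps^2v_nN_{n,\eps}\Big)+o_P\Big(\eps+\frac1n+\eps^2v_n\Big)
\end{equation}
with $N_{n,\eps}=O_P(1)$. For $H\le1/4$, $(S,N_{n,\eps})\to(S,N)$ in law, where $N\sim\mathcal N(0,\Gamma)$ is independent of $S$.
\item[(2)] If $n\eps\to\infty$ and $\eps v_n\to0$, then \eqref{main} holds in probability.
\item[(3)] Let $H\le1/4$ and $\Gamma\ne0$. Then $\eps^2v_n\to0$ is necessary for consistency in probability, and $\eps v_n\to0$ is necessary for \eqref{main} in law.
\end{itemize}
\end{thm}
For example, the oscillator $b(\xi,\theta)=(\xi_2,-\theta\xi_1)$ with $\sigma=\mathrm{Id}$ has $\Gamma=(c_++c_-)/2>0$.

To remove the conditions altogether, we apply least squares to the equation linearised around a fitted trajectory. This combines trajectory fitting (see \cite{Ku,BGS,GY1}), linearisation along the limiting flow (see \cite{GS,GLV}) and Le Cam's one-step method. Let $\tilde\theta$ minimise $\|X-x^\theta\|_n$ over $\overline\Theta$, where $\|y\|_n^2=\frac1n\sum_{k=1}^n|y_{t_k}|^2$. With $\tilde x=x^{\tilde\theta}$, $R=X-\tilde x$ and $\tilde\phi_t=\partial_\theta b(\tilde x_t,\tilde\theta)$, put
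\begin{equation}\label{check}
\check\theta_{n,\eps}=\tilde\theta+\Big(\frac1n\sum_k\tilde\phi_{t_k}^\top\tilde\phi_{t_k}\Big)^{-1}\sum_k\tilde\phi_{t_k}^\top\Big\{\Delta_kR-\frac1n\partial_xb(\tilde x_{t_k},\tilde\theta)R_{t_k}\Big\}.
\end{equation}
This estimator uses no knowledge of $H$, $\eps$ or $\sigma$.

\begin{thm}\label{T5}
Assume (A1)--(A5). Then $\eps^{-1}(\check\theta_{n,\eps}-\theta_0)\to I^{-1}S$ a.s.\ whenever $n\to\infty$ and $\eps\to0$.
\end{thm}

\begin{remark}
At $H=1/4$, Theorems \ref{T1} and \ref{T3} enlarge the ranges of \cite{NNS} from $n\ll\eps^{-8/3}$ to $n\ll\eps^{-4}$ for consistency, and from $\eps^{-1}\ll n\ll\eps^{-4/3}$ to $\eps^{-1}\ll n\ll\eps^{-2}$ for \eqref{main}. The boundary $\eps n^{1-H}\asymp1$ of \cite{NNS} is where the two terms in \eqref{bias} have the same order, namely $n^{-H}$. We make no claim of efficiency for either estimator.
\end{remark}

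\section{Proof}
In pathwise estimates, $C$ may depend on $\omega$ but not on $n$ or $\eps$, and $\eps$ is small enough depending on $\omega$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and drop the indices of the estimators.

\subsection{Auxiliary results}
We begin with two elementary facts. If $\varphi$ is Lipschitz and $y,y'$ are continuous and vanish at $0$, then summation and integration by parts give
\begin{equation}\label{abel}
\Big|\sum_k\varphi_{t_k}\Delta_ky'-\int_0^1\varphi\,dy\Big|\le C\big(\|\varphi\|_\infty+\mathrm{Lip}(\varphi)\big)\Big(\|y'-y\|_\infty+\sup_{|t-s|\le1/n}|\delta y_{st}|\Big).
\end{equation}
Here $C$ is not random. The choice $y=0$ bounds the sum itself.

Next, for a function $\Xi_{st}$ of pairs of grid points, let $\delta\Xi_{sut}=\Xi_{st}-\Xi_{su}-\Xi_{ut}$. Starting from $[0,1]$, split every interval of $j\ge2$ steps into two of $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$ steps, and repeat. This gives
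\begin{equation}\label{sew}
\sum_k\Xi_{t_kt_{k+1}}=\Xi_{01}-\sum_{i\ge0:\,2^i<n}\ \sum_{(s,u,t)\in\mathcal P_i}\delta\Xi_{sut},
\end{equation}
where $\mathcal P_i$ consists of at most $2^i$ triples whose intervals $[s,t]$ do not overlap and have length at most $2^{1-i}$.

\begin{lem}\label{L1}
Assume (A3). Almost surely, $X$ exists on $[0,1]$ for small $\eps$, the path $Y^\eps=\eps^{-1}(X-x)$ converges uniformly to $Y$, and
\begin{equation}\label{ctrl}
|\delta Y^\eps_{st}-\sigma(X_s)\delta W_{st}|\le C\big(|t-s|+\eps|t-s|^{2\alpha}\big).
\end{equation}
If $\sigma$ is constant, $V^\eps=Y^\eps-\sigma W$ is Lipschitz uniformly in $\eps$.
\end{lem}
\begin{proof}
Write $b=b(\cdot,\theta_0)$. If $\sigma$ is constant, then $V^\eps_t=\int_0^t\eps^{-1}(b(x_s+\eps Y^\eps_s)-b(x_s))ds$. Gronwall's inequality gives in turn $\|X\|_\infty\le C$, $\|Y^\eps\|_\infty\le C$ and $\|Y^\eps-Y\|_\infty\le C\eps$, and all claims follow.

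Otherwise we use the following standard result (see Davie \cite{Da}; Friz and Victoir \cite[Chapters 10 and 12]{FV}). For smooth compactly supported vector fields $\mathcal V_0,\dots,\mathcal V_r$, the solution of $dz=\mathcal V_0(z)dt+\sum_i\mathcal V_i(z)d\mathbf W^i$ is the unique path with the given initial value such that
\begin{equation}\label{davie}
\delta z_{st}=\mathcal V_0(z_s)(t-s)+\sum_{j=1}^{\lfloor1/\alpha\rfloor}\sum_{i_1,\dots,i_j=1}^r(\mathcal V_{i_1}\cdots\mathcal V_{i_j}\mathrm{id})(z_s)\mathbf W^{i_1\dots i_j}_{st}+O(|t-s|^\gamma)
\end{equation}
for some $\gamma>1$. The remainder is uniform in the initial value, and $z$ depends continuously on that value in the uniform norm.

Take $z=(\xi,e,y)\in\R^m\times\R\times\R^m$ and
\[
\mathcal V_0(z)=\Big(b(\xi),\,0,\,\int_0^1\partial_xb(\xi+uey)\,y\,du\Big),\qquad \mathcal V_i(z)=\big(0,0,\sigma_i(\xi+ey)\big),
\]
where $\sigma_i$ are the columns of $\sigma$. Then
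\[
\mathcal V_{i_1}\cdots\mathcal V_{i_j}\mathrm{id}(z)=\big(0,0,e^{j-1}(\sigma_{i_1}\cdots\sigma_{i_j}\mathrm{id})(\xi+ey)\big).
\]
In particular $(x,0,Y)$ satisfies \eqref{davie}. Cut off the fields outside a ball containing this path in its interior. For small $\eps$ the solution started at $(x_0,\eps,0)$ stays in the ball, so it has the form $(x,\eps,y^\eps)$ with $y^\eps\to Y$ uniformly. By the last display, $x+\eps y^\eps$ satisfies the expansion \eqref{davie} associated with \eqref{sde}. Hence $y^\eps=Y^\eps$. The terms with $j\ge2$ in \eqref{davie} are $O(\eps|t-s|^{2\alpha})$, which proves \eqref{ctrl}.
\end{proof}

For $H<1/2$ we have $\rho(l)<0$ for $l\ge1$, $\sum_{l\ge1}|\rho(l)|=1/2$ and $|\rho(l)|\sim H(1-2H)l^{2H-2}$. Let $u_0,\dots,u_{j-1}$, with $j\le n$, be elements of a Hilbert space, and put $u_k=0$ for all other $k$. Expanding the squares shows that
\begin{equation}\label{dir}
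\mathcal E_n(u):=n^{-2H}\sum_{k,k'}\rho(k-k')\langle u_k,u_{k'}\rangle=n^{-2H}\sum_{l\ge1}|\rho(l)|\sum_{k\in\mathbb Z}|u_{k+l}-u_k|^2 .
\end{equation}
The pairs $(k,k+l)$ with exactly one index in $\{0,\dots,j-1\}$ have total weight at most $2n^{-2H}\sum_{k=1}^n\sum_{l\ge k}|\rho(l)|\le C$. Suppose that the $u_k$ are random and that, for some $p\ge2$, $\|u_k\|_p\le C$ and $\|u_k-u_{k'}\|_p\le C|t_k-t_{k'}|^H$ for $0\le k,k'<j$. Minkowski's inequality then gives
\begin{equation}\label{dirb}
\|\mathcal E_n(u)\|_{p/2}\le C+Cn^{1-4H}\sum_{1\le l<n}l^{4H-2}\le Cv_n^2 .
\end{equation}

\begin{lem}\label{L2}
Let $H<1/2$, and let $g:\R^q\times\R^r\to\R^r$ be smooth with derivatives of polynomial growth. Put $a_k=\frac12(t_{k+1}^{2H}-t_k^{2H}-n^{-2H})$ and
\[
\Phi_{n,j}(z)=\sum_{k<j}\big\{g(z,W_{t_k})\cdot\Delta_kW-a_k\dv_wg(z,W_{t_k})\big\}.
\]
For every ball $\mathcal B\subset\R^q$ and every $p<\infty$,
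\[
\max_{j\le n}\Big\|\sup_{z\in\mathcal B}\big(|\Phi_{n,j}(z)|+|\partial_z\Phi_{n,j}(z)|\big)\Big\|_p\le Cv_n .
\]
\end{lem}
\begin{proof}
Let $\mathfrak H$ be the Hilbert space of integrands of $W$, $\mathsf D$ the Malliavin derivative and $\mathsf D^*$ its adjoint. We use the identity $\mathsf D^*(Fh)=FW(h)-\langle\mathsf DF,h\rangle_{\mathfrak H}$ and Meyer's inequality
\[
\|\mathsf D^*u\|_p\le C\big(\|u\|_{L^p(\Omega;\mathfrak H)}+\|\mathsf Du\|_{L^p(\Omega;\mathfrak H\otimes\mathfrak H)}\big)
\]
(see Nualart \cite[Sections 1.3 and 1.5]{Nu}). Since $a_k=E[W^1_{t_k}\Delta_kW^1]$, the identity gives $\Phi_{n,j}(z)=\mathsf D^*u$ for $u=\sum_{k<j}g(z,W_{t_k})1_{[t_k,t_{k+1})}$.

The quantities $|u|_{\mathfrak H}^2$ and $|\mathsf Du|^2_{\mathfrak H\otimes\mathfrak H}$ are the values of $\mathcal E_n$ at the sequences $g(z,W_{t_k})\in\R^r$ and $\partial_wg(z,W_{t_k})1_{[0,t_k]}\in\mathfrak H^r$. Both sequences satisfy the hypotheses of \eqref{dirb}, because $1_{[s,t]}$ has norm $|t-s|^H$ in each coordinate. Hence $\|\Phi_{n,j}(z)\|_p\le Cv_n$, uniformly in $j$ and $z\in\mathcal B$. The same bound holds for the $z$-derivatives, which have the same form. We conclude by the embedding $W^{2,p}(\mathcal B)\subset C^1(\overline{\mathcal B})$ for $p>q$.
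\end{proof}

For grid points $s<t$ define the compensated iterated sum
\[
\WW^n_{st}=\sum_{s\le t_k<t}\delta W_{st_k}\otimes\Delta_kW+\frac12n^{1-2H}(t-s)\,\mathrm{Id}.
\]
It satisfies $\delta\WW^n_{sut}=\delta W_{su}\otimes\delta W_{ut}$ and $\WW^n_{t_kt_{k+1}}=\frac12n^{-2H}\mathrm{Id}$.

\begin{lem}\label{L3}
Let $\eta\in(0,1/2)$ and $\beta=\max(2H,1/2)$. Almost surely, for all $n$ and all grid points $s<t$,
\[
|\WW^n_{st}|\le\begin{cases}Cn^{\beta-2H+\eta}|t-s|^\beta&(H<1/2),\\ C|t-s|^{1-\eta}&(H\ge1/2).\end{cases}
\]
\end{lem}
\begin{proof}
Let $H<1/2$. Since $\sum_ka_k=\frac12(1-n^{1-2H})$, each entry of $\WW^n_{01}-\frac12\mathrm{Id}$ equals $\Phi_{n,n}$ for a linear function $g$ of $w$. Thus $\|\WW^n_{01}\|_p\le Cv_n$. By self-similarity and stationarity of increments, $\WW^n_{st}$ has the law of $|t-s|^{2H}\WW^j_{01}$ with $j=n(t-s)$. Therefore
\[
\|\WW^n_{st}\|_p\le Cn^{\beta-2H}|t-s|^\beta\sqrt{1+\log n}.
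\]
There are at most $n^2$ pairs $(s,t)$, so Markov's inequality with large $p$ and the Borel--Cantelli lemma give the claim.

For $H>1/2$, \eqref{sew} applied on $[s,t]$ bounds the sum in $\WW^n_{st}$ by $C|t-s|^{2\alpha}$, and $2\alpha>1$.

For $H=1/2$, the It\^o integral $\int_s^t\delta W_{su}\otimes dW_u$ is almost surely $O(|t-s|^{1-\eta})$ (see \cite[Chapter 13]{FV}). By Burkholder's inequality, its difference from the sum has $L^p$ norm at most $C(|t-s|/n)^{1/2}$. The Borel--Cantelli argument bounds that difference by $Cn^{\eta-1/2}|t-s|^{1/2}\le C|t-s|^{1-\eta}$.
\end{proof}

\subsection{Proof of the strong consistency}
For $f:\R^m\to\R^m$ put
\[
U_t=\eps^{-1}\big(f(X_t)-f(x_t)\big),\qquad Z(f)=\sum_kU_{t_k}\cdot\Delta_kY^\eps .
\]
Substitute $\Delta_kX=\Delta_kx+\eps\Delta_kY^\eps$ in $Q_{n,\eps}$. Up to a term free of $\theta$, the result is
\begin{equation}\label{dec}
L(\theta)=L^{(1)}(\theta)-2\eps^2Z(b(\cdot,\theta)),
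\end{equation}
where
\[
L^{(1)}(\theta)=\frac1n\sum_k|b(X_{t_k},\theta)-n\Delta_kx|^2-2\eps\sum_kb(x_{t_k},\theta)\cdot\Delta_kY^\eps .
\]
By Lemma \ref{L1} and \eqref{abel}, almost surely $L^{(1)}\to K$ uniformly on $\overline\Theta$.

\begin{prop}\label{P}
Assume (A3). Let $\mathcal G$ be a family of functions $f$ such that $f$, $\partial_xf$ and the Lipschitz constant of $\partial_xf$ are uniformly bounded on a ball containing the path $x$ in its interior. Almost surely, uniformly in $f\in\mathcal G$,
\[
\eps^2Z(f)=-\frac\kappa2\int_0^1\tr(\sigma^\top\partial_xf\,\sigma)(X_t)\,dt+o\big(\eps(1+\kappa)\big).
\]
\end{prop}
\begin{proof}
Let $M_t=(\sigma^\top\partial_xf\,\sigma)(X_t)$, and let $s<u<t$ with $\ell=t-s$. By \eqref{ctrl}, $|\delta Y^\eps_{su}|\le C\ell^\alpha$. Hence
\begin{equation}\label{e1}
|\delta X_{su}|+|\delta M_{su}|\le C(\ell+\eps\ell^\alpha),\qquad
\delta Y^\eps_{ut}=\sigma(X_s)\delta W_{ut}+O(\ell+\eps\ell^{2\alpha}).
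\end{equation}
The function $\eps^{-1}(f(\xi+\eps y)-f(\xi))=\int_0^1\partial_xf(\xi+a\eps y)y\,da$ is Lipschitz in $\xi$, uniformly in $\eps$ and bounded $y$. Changing first $x_u$ to $x_s$ and then using Taylor's formula, we obtain
\begin{equation}\label{e2}
\delta U_{su}=\frac{f(X_s+\eps\,\delta Y^\eps_{su})-f(X_s)}{\eps}+O(\ell)
=\partial_xf(X_s)\sigma(X_s)\delta W_{su}+O(\ell+\eps\ell^{2\alpha}).
\end{equation}

We apply \eqref{sew} to $\Xi_{st}=U_s\cdot\delta Y^\eps_{st}+\tr(M_s\WW^n_{st})$. Its left side is
\[
\mathcal R:=Z(f)+\frac12n^{-2H}\sum_k\tr M_{t_k},
\]
and $\Xi_{01}=\tr(M_0\WW^n_{01})$ because $U_0=0$. Moreover,
\[
\delta\Xi_{sut}=-\delta U_{su}\cdot\delta Y^\eps_{ut}+(M_s\delta W_{su})\cdot\delta W_{ut}-\tr(\delta M_{su}\WW^n_{ut}).
\]
By \eqref{e1} and \eqref{e2} the first two terms cancel to leading order, so that
\begin{equation}\label{e3}
|\delta\Xi_{sut}|\le C\big\{\ell^{1+\alpha}+\eps\ell^{3\alpha}+(\ell+\eps\ell^\alpha)|\WW^n_{ut}|\big\}.
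\end{equation}

We claim that $\eps\mathcal R=o(1+\kappa)$. If $H\ge1/2$, take $\eta<\alpha$ in Lemma \ref{L3}. Since $3\alpha>1$, every power of $\ell$ in \eqref{e3} then exceeds $1$, and $|\mathcal R|\le C$.

If $H<1/2$, we use Lemma \ref{L3} and the bound $\sum_{2^i<n}2^{i(1-a)}\le Cn^{(1-a)_++\eta}$, where the sum is bounded when $a>1$. They give
\[
|\mathcal R|\le Cn^{2\eta}\big\{n^{\beta-2H}+\eps n^{(1-3\alpha)_+}+\eps n^{\beta-2H+(1-\alpha-\beta)_+}\big\}.
\]
Multiply by $\eps$ and substitute $\eps=\sqrt\kappa\,n^{H-1/2}$:
\[
\eps|\mathcal R|\le Cn^{2\eta}\big\{\sqrt\kappa\,n^{\max(H-1/2,\,-H)}+\kappa\,n^{\max(2H-1,\,2H-3\alpha)}+\kappa\,n^{\max(\beta-1,\,-\alpha)}\big\}.
\]
The three exponents in the braces are negative, since $\alpha>2H/3$. A small $\eta$ proves the claim.

Thus $\eps^2Z(f)=-\frac\kappa{2n}\sum_k\tr M_{t_k}+o(\eps(1+\kappa))$. By \eqref{e1}, replacing the Riemann sum by the integral costs at most
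\[
C\kappa(n^{-1}+\eps n^{-\alpha})=C\eps(\eps n^{-2H}+\kappa n^{-\alpha})=o(\eps(1+\kappa)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Apply Proposition \ref{P} to $\{b(\cdot,\theta):\theta\in\overline\Theta\}$. By \eqref{dec}, almost surely $L=K+\kappa D+o(1+\kappa)$ uniformly on $\overline\Theta$. Hence $L/(1+\kappa)$ converges uniformly to the continuous function $F_\nu$, which proves (1). Part (2) is the case $\nu=0$, by (A2).

For (3), suppose that $\kappa\not\to0$, and take a subsequence with $\nu>0$. Then $\nabla F_\nu(\theta_0)=\nu B\ne0$, so the interior point $\theta_0$ has positive distance from the compact set of minimisers of $F_\nu$. By (1), this contradicts consistency.
\end{proof}

\subsection{Proof of asymptotic normality}
Assume (A4). We have
\[
\nabla L^{(1)}(\theta)=\frac2n\sum_k\partial_\theta b(X_{t_k},\theta)^\top\big(b(X_{t_k},\theta)-n\Delta_kx\big)-2\eps\sum_k\partial_\theta b(x_{t_k},\theta)^\top\Delta_kY^\eps .
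\]
Expand the first sum to first order in $X-x=\eps Y^\eps$, and apply \eqref{abel} to the second. By Lemma \ref{L1}, almost surely and locally uniformly on $\Theta$,
\begin{equation}\label{grad}
\nabla L^{(1)}=\nabla K_n-2\eps G+o(\eps).
\end{equation}
Also $K_n\to K$ uniformly on $\overline\Theta$, and $\nabla^2K_n\to\nabla^2K$ locally uniformly on $\Theta$. Since $n\Delta_kx-\dot x_{t_k}=\ddot x_{t_k}/(2n)+o(1/n)$ uniformly in $k$,
\begin{equation}\label{Kn}
\nabla K_n(\theta_0)=-\frac{A+o(1)}n,\qquad\nabla^2K(\theta_0)=2I .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\bar L=K_n+\kappa D$. Apply Proposition \ref{P} to the columns of $\partial_\theta b(\cdot,\theta)$, and note that
\[
\int_0^1\nabla_\theta\tau(X_t,\theta)\,dt=\nabla D(\theta)+\eps\widetilde G(\theta)+o(\eps).
\]
With \eqref{dec} and \eqref{grad}, this gives, almost surely and locally uniformly,
\begin{equation}\label{score}
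\nabla L=\nabla\bar L-2\eps G+\eps\kappa\widetilde G+o(\eps(1+\kappa)).
\end{equation}
Both $L/(1+\kappa)$ and $\bar L/(1+\kappa)$ converge uniformly to $F_\nu$. So $\hat\theta$ and $\bar\theta$ tend to the interior point $\theta_\nu$, and eventually $\nabla L(\hat\theta)=\nabla\bar L(\bar\theta)=0$. Integrating $\nabla^2\bar L$ along the segment from $\bar\theta$ to $\hat\theta$ and using \eqref{score}, we find
\[
(1+\kappa)(J+o(1))(\hat\theta-\bar\theta)=\nabla\bar L(\hat\theta)=2\eps G(\hat\theta)-\eps\kappa\widetilde G(\hat\theta)+o(\eps(1+\kappa)).
\]
Divide by $\eps(1+\kappa)$ and use the continuity of $G$ and $\widetilde G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
If $\kappa\to0$, Theorem \ref{T2} applies with $\nu=0$ and $J=2I$, and gives the limit in (1). Furthermore,
\[
0=\nabla\bar L(\bar\theta)=\nabla K_n(\theta_0)+\kappa B+(2I+o(1))(\bar\theta-\theta_0),
\]
so \eqref{bias} follows from \eqref{Kn}. Part (2) is a consequence of (1).

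For (3), put $p=1/(n\eps)$ and $q=\eps n^{1-2H}$. Then $pq=n^{-2H}\to0$, which prevents the two terms of \eqref{bias} from cancelling unless both are negligible. If $A\ne0$ and $p\ge c>0$ along a subsequence, then $q\to0$ and $\kappa=\eps q\to0$ along it. If $B\ne0$ and $q\ge c>0$ along a subsequence, then $p\to0$ along it, and $\kappa\to0$ by Theorem \ref{T1}(3). In either case, (1) shows that $\eps^{-1}(\hat\theta-\theta_0)$ equals $I^{-1}S+o(1)$ plus a deterministic vector bounded away from $0$. Such a sequence cannot converge in law to $I^{-1}S$.
\end{proof}

\subsection{Proof of the second transition}
For a deterministic Lipschitz path $M$ of $r\times r$ matrices, let $T_n(M)=\sum_k(M_{t_k}W_{t_k})\cdot\Delta_kW$. The next proof freezes the slowly varying arguments, as in the nonlinear Young integration of Catellier and Gubinelli \cite{CG}.

\begin{lem}\label{L4}
Assume (A1) and (A3), with $\sigma$ constant and $H<1/2$. Let $f:\R^m\times\R^d\to\R^m$ be smooth with derivatives of polynomial growth, and suppose that $\tr(\sigma^\top\partial_xf\,\sigma)=0$ on $\R^m\times\overline\Theta$. Then, with $M_t=\sigma^\top\partial_xf(x_t,\theta_0)\sigma$,
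\[
\sup_{\theta\in\overline\Theta}|Z(f(\cdot,\theta))|=O_P(v_n),\qquad Z(f(\cdot,\theta_0))=T_n(M)+O_P(1+\eps v_n).
\]
\end{lem}
\begin{proof}
For $z=(\xi,y,e,\theta)$ define
\[
g(z,w)=\sigma^\top\int_0^1\partial_xf\big(\xi+ue(y+\sigma w),\theta\big)(y+\sigma w)\,du .
\]
For $e\ne0$ this equals $e^{-1}\sigma^\top\{f(\xi+e(y+\sigma w),\theta)-f(\xi,\theta)\}$. Hence $\dv_wg=0$ when $\theta\in\overline\Theta$. With $z_t=(x_t,V^\eps_t,\eps,\theta)$ we have
\[
Z(f(\cdot,\theta))=\sum_kU_{t_k}\cdot\Delta_kV^\eps+\sum_kg(z_{t_k},W_{t_k})\cdot\Delta_kW .
\]
The first sum is bounded uniformly in $\theta$, by Lemma \ref{L1}. Since the divergence vanishes, the second equals
\[
\sum_k\{\Phi_{n,k+1}(z_{t_k})-\Phi_{n,k}(z_{t_k})\}
=\Phi_{n,n}(z_{t_{n-1}})-\sum_{k=1}^{n-1}\{\Phi_{n,k}(z_{t_k})-\Phi_{n,k}(z_{t_{k-1}})\}.
\]
Outside an event of arbitrarily small probability, all the paths $z$ lie in a fixed ball $\mathcal B$ and have Lipschitz constant at most a fixed $\Lambda$. The last expression is then bounded by
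\[
\sup_{\mathcal B}|\Phi_{n,n}|+\frac\Lambda n\sum_k\sup_{\mathcal B}|\partial_z\Phi_{n,k}|,
\]
which is $O_P(v_n)$ by Lemma \ref{L2}. This proves the first assertion.

For the second, Taylor's formula gives $g(z,w)=\sigma^\top\partial_xf(\xi,\theta)(y+\sigma w)+e\,g_1(z,w)$. The function $g_1$ is smooth with derivatives of polynomial growth, and $\dv_wg_1=0$ for $\theta\in\overline\Theta$. By the preceding argument, $eg_1$ contributes $O_P(\eps v_n)$. The term containing $y$ contributes $O_P(1)$ by \eqref{abel}, and the remaining term is $T_n(M)$.
\end{proof}

\begin{lem}\label{L5}
Let $H\le1/4$ and $\tr M_t=0$ for all $t$. For every $\zeta$ in the first Wiener chaos of $W$, $v_n^{-1}T_n(M)+\zeta$ converges in law to $\mathcal N(0,\Sigma(M)+E\zeta^2)$.
\end{lem}
\begin{proof}
The quadratic form $T_n(M)$ has mean $\sum_ka_k\tr M_{t_k}=0$, so it lies in the second chaos.

\emph{Step 1: the variance.} Write $T_n(M)=T_n(M^+)+\sum_{i<j}T^{ij}$, where
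\[
T^{ij}=\sum_k(M^-_{t_k})_{ij}\big(W^j_{t_k}\Delta_kW^i-W^i_{t_k}\Delta_kW^j\big).
\]
These terms are uncorrelated. Indeed, a change of sign of $W^i$ or $W^j$ shows that $T^{ij}$ is orthogonal to all terms whose index set is not $\{i,j\}$. Exchanging $W^i$ and $W^j$ shows that it is orthogonal to the $\{i,j\}$ term of $T_n(M^+)$.

For the symmetric part,
\[
T_n(M^+)=\frac12\sum_k\tr\big(M^+_{t_k}\Delta_k(W\otimes W)\big)-\frac12\sum_k(M^+_{t_k}\Delta_kW)\cdot\Delta_kW .
\]
The first term is bounded in $L^2$ by \eqref{abel}. The second is centred, with variance
\[
\frac12n^{-4H}\sum_{k,k'}\rho(k-k')^2\tr(M^+_{t_k}M^+_{t_{k'}})=v_n^2\Big(c_+\int_0^1|M_t^+|^2dt+o(1)\Big).
\]

For the antisymmetric part, put $\varphi_t=(M_t^-)_{ij}$ and $\overline W_k=\frac12(W^j_{t_k}+W^j_{t_{k+1}})$. Then
\[
T^{ij}=2\sum_k\varphi_{t_k}\overline W_k\,\Delta_kW^i-\sum_k\varphi_{t_k}\Delta_k(W^iW^j).
\]
The last sum is again bounded in $L^2$. Conditioning on $W^j$ shows that the first term has variance $4E\,\mathcal E_n(u)$, where $u_k=\varphi_{t_k}\overline W_k$ for $0\le k<n$. In \eqref{dir}, the pairs with one index outside this range contribute $O(1)$. For the other pairs,
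\[
u_{k+l}-u_k=\varphi_{t_k}(\overline W_{k+l}-\overline W_k)+O_{L^2}(l/n).
\]
The errors have weighted sum of mean squares at most $Cn^{1-2H}\sum_{l<n}l^{2H-2}(l/n)^2\le C$, so they change $(E\,\mathcal E_n(u))^{1/2}$ by $O(1)$. A direct computation gives
\[
E(\overline W_{k+l}-\overline W_k)^2=\tfrac12n^{-2H}(2l^{2H}-1+\rho(l)).
\]
The main part of $E\,\mathcal E_n(u)$ is therefore
\[
\frac{n^{-4H}}2\sum_{1\le l<n}|\rho(l)|(2l^{2H}-1+\rho(l))\Big(n\int_0^1\varphi_t^2dt+O(l)\Big)=v_n^2\Big(\frac{c_-}2\int_0^1\varphi_t^2dt+o(1)\Big).
\]
For $H=1/4$ we have used $|\rho(l)|\sim l^{-3/2}/8$. Since $v_n\to\infty$ and $\sum_{i<j}(M^-_{ij})^2=\frac12|M^-|^2$, we conclude that $v_n^{-2}E\,T_n(M)^2\to\Sigma(M)$.

\emph{Step 2: the eigenvalues.} Diagonalise $T_n(M)=\sum_j\lambda_j(\chi_j^2-1)$ with orthonormal $\chi_j$ in the first chaos. Then
\[
\lambda_j=\sum_k(M_{t_k}\psi_{t_k})\cdot\Delta_k\psi,\qquad\psi_t=E[\chi_jW_t].
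\]
We show that $|\lambda_j|\le C$ uniformly in $n$ and $j$.

Consider non-overlapping intervals of length at most $\ell$. As $H<1/2$, the covariance matrix of the increments of $W^1$ over them has the form $C_0-C_1$, where $C_0$ is its diagonal and $C_1$ has nonnegative entries. For a vector $a$ let $a^*=(|a_i|)_i$. Positive semidefiniteness gives $-a^\top C_1a\le a^{*\top}C_1a^*\le a^\top C_0a$, so the matrix has norm at most $2\ell^{2H}$. By duality, the squared increments of $\psi$ over these intervals sum to at most $2r\ell^{2H}$. Since $\psi$ is bounded and $M$ is Lipschitz, those of $M\psi$ sum to at most $C\ell^{2H}$.

Apply \eqref{sew} to $\Xi_{st}=(M_s\psi_s)\cdot\delta\psi_{st}$. Here $\Xi_{01}=0$ and $\delta\Xi_{sut}=-\delta(M\psi)_{su}\cdot\delta\psi_{ut}$. The Cauchy--Schwarz inequality yields $|\lambda_j|\le C\sum_i2^{-2Hi}\le C$.

\emph{Step 3: conclusion.} After adding one variable $\chi_j$ with $\lambda_j=0$ if necessary, write $\zeta=\sum_j\mu_j\chi_j$. Fix $t\in\R$ and put $\lambda'_j=t\lambda_j/v_n$. The characteristic function of $v_n^{-1}T_n(M)+\zeta$ at $t$ is
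\[
\prod_j(1-2\mathrm i\lambda_j')^{-1/2}\exp\Big(-\mathrm i\lambda'_j-\frac{t^2\mu_j^2}{2(1-2\mathrm i\lambda'_j)}\Big).
\]
By Steps 1 and 2, $2\sum_j(\lambda'_j)^2\to t^2\Sigma(M)$ and $\max_j|\lambda_j'|\to0$. Hence the product tends to $\exp(-t^2(\Sigma(M)+E\zeta^2)/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
By (A6), Lemma \ref{L4} applies to $b(\cdot,\theta)-b(\cdot,\theta_0)$ and to the first and second $\theta$-derivatives of $b$. By \eqref{dec}, up to a term free of $\theta$, we have $L=K+o_P(1)+O_P(\eps^2v_n)$ uniformly on $\overline\Theta$. This proves consistency when $\eps^2v_n\to0$.

Let $N_{n,\eps}=v_n^{-1}\big(Z(\partial_{\theta_i}b(\cdot,\theta_0))\big)_{i\le d}$. It is $O_P(1)$ by Lemma \ref{L4}. For $H\le1/4$, Lemmas \ref{L4} and \ref{L5} and the Cram\'er--Wold device give $(S,N_{n,\eps})\to(S,N)$ in law.

Now suppose only that $\hat\theta\to\theta_0$ in probability. With probability tending to one, $\nabla L(\hat\theta)=0$. The bound for the second derivatives gives
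\[
\big(Z(\partial_{\theta_i}b(\cdot,\hat\theta))\big)_{i\le d}=v_nN_{n,\eps}+o_P(v_n).
\]
By \eqref{dec}, \eqref{grad} and \eqref{Kn},
\[
0=(2I+o_P(1))(\hat\theta-\theta_0)-\frac An-2\eps S-2\eps^2v_nN_{n,\eps}+o_P\Big(\eps+\frac1n+\eps^2v_n\Big).
\]
So \eqref{second} holds whenever $\hat\theta$ is consistent. This proves (1), and (2) follows.

For (3), suppose that $\hat\theta$ is consistent and $\eps^2v_n\ge c>0$ along a subsequence. Dividing \eqref{second} by $\eps^2v_n$ gives $N_{n,\eps}\to0$ in probability, contrary to $\Gamma\ne0$. Next suppose that \eqref{main} holds in law and $\eps v_n\to c\in(0,\infty]$ along a subsequence. Then $n\eps\to\infty$ along it, because $v_n/n\to0$. If $c=\infty$, \eqref{second} shows that $\eps^{-1}(\hat\theta-\theta_0)$ is not tight. If $c<\infty$, its limit in law is $I^{-1}(S+cN)$, whose covariance differs from that of $I^{-1}S$. Both cases contradict \eqref{main}.
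\end{proof}

\subsection{Proof for the modified estimator}
\begin{proof}[Proof of Theorem \ref{T5}]
Fix $\omega$ as in Lemma \ref{L1}. By the definition of $\tilde\theta$,
\begin{equation}\label{tfe}
\|\tilde x-x\|_n\le2\|X-x\|_n\le C\eps .
\end{equation}
The paths $x^\theta$ are uniformly Lipschitz and depend continuously on $\theta\in\overline\Theta$. So $\|x^\theta-x\|_n$ converges uniformly to the continuous function $\|x^\theta-x\|_{L^2}$. If this function vanishes at $\theta$, then $K(\theta)=0$, and $\theta=\theta_0$ by (A2). Hence $\tilde\theta\to\theta_0$.

By (A4), $x^\theta=x+\Psi(\theta-\theta_0)+o(|\theta-\theta_0|)$ uniformly on $[0,1]$, where
\[
\dot\Psi_t=\partial_xb(x_t,\theta_0)\Psi_t+\phi_t,\qquad\Psi_0=0 .
\]
If $\Psi u\equiv0$, then $\phi u\equiv0$, and $u=0$ by (A5). Thus $\int_0^1\Psi_t^\top\Psi_t\,dt$ is positive definite, and \eqref{tfe} shows that $\eps^{-1}(\tilde\theta-\theta_0)$ is bounded.

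Take any subsequence along which it converges, say to $u$. Then $R/\eps\to y:=Y-\Psi u$ uniformly, and $\tilde\phi\to\phi$ in $C^1[0,1]$. The matrix inverted in \eqref{check} tends to $I$. By \eqref{abel} and integration by parts, the last sum in \eqref{check}, divided by $\eps$, tends to
\[
\int_0^1\phi_t^\top\big(dy_t-\partial_xb(x_t,\theta_0)y_t\,dt\big)=S-Iu .
\]
Hence $\eps^{-1}(\check\theta-\theta_0)\to u+I^{-1}(S-Iu)=I^{-1}S$. The limit does not depend on the subsequence.
\end{proof}

\section{Numerical results}
We ran no new simulations. Instead we compare Theorem \ref{T2} with Table 2 of \cite{NNS}, which reports $1000$ replications of the LSE for $b(\xi,\theta)=-\theta\xi$ with $\sigma=x_0=\theta_0=1$ and $H=1/4$.

Here $I=(1-e^{-2})/2$, $D(\theta)=-\theta$ and $\widetilde G=0$. The minimiser of $K+\kappa D$ is $\theta_*=1+\kappa/(2I)$, and
\[
G(\theta)=-\int_0^1\big\{\theta e^{-s}-(\theta-1)e^{s-2}\big\}dW_s .
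\]
Evaluating the covariance integrals gives
\[
E\,G(\theta)^2\approx0.4724\,\theta^2-0.2615\,\theta(\theta-1)+0.0639\,(\theta-1)^2 .
\]
Theorem \ref{T2} therefore suggests a normal law with mean $\theta_*$ and standard deviation $\eps I^{-1}(E\,G(\theta_*)^2)^{1/2}$. We omit the discretisation term $I^{-1}A/(2n)=-1/(2n)$. The data of \cite{NNS} were generated by an Euler scheme, and this term is absent when that scheme runs on the observation grid.

\begin{center}
\begin{tabular}{llccc}
\hline
mean (s.d.) & & $n=100$ & $n=500$ & $n=1000$\\
\hline
$\eps=0.1$ & predicted & 1.116 (0.172) & 1.259 (0.189) & 1.366 (0.202)\\
 & reported in \cite{NNS} & 1.127 (0.177) & 1.257 (0.190) & 1.360 (0.202)\\
$\eps=0.01$ & predicted & 1.0012 (0.0159) & 1.0026 (0.0159) & 1.0037 (0.0159)\\
 & reported in \cite{NNS} & 1.0016 (0.0163) & 1.0022 (0.0157) & 1.0043 (0.0160)\\
\hline
\end{tabular}
\end{center}

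The case $\eps=0.1$ is presented in \cite{NNS} as one where the limit theorem of that paper fails. Theorem \ref{T2} accounts for the growth with $n$ of both the bias and the standard deviation there.

\begin{thebibliography}{99}
\bibitem{APS} C. Amorino, A. Puel and R. Shevchenko, Parameter estimation for discretely observed rough fractional interacting particle systems, arXiv:2611.24287.
\bibitem{BGS} S. Bourguin, S. Gailus and K. Spiliopoulos, Discrete-time inference for slow-fast systems driven by fractional Brownian motion, arXiv:2007.11665.
\bibitem{CG} R. Catellier and M. Gubinelli, Averaging along irregular curves and regularisation of ODEs, \textit{Stochastic Process. Appl.} 126 (2016).
\bibitem{Da} A. M. Davie, Differential equations driven by rough paths: an approach via discrete approximation, \textit{Appl. Math. Res. Express} (2008).
\bibitem{FV} P. Friz and N. Victoir, \textit{Multidimensional Stochastic Processes as Rough Paths}, Cambridge University Press, 2010.
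\bibitem{GS} A. Gloter and M. S{\o}rensen, Estimation for stochastic differential equations with a small diffusion coefficient, \textit{Stochastic Process. Appl.} 119 (2009).
\bibitem{GY1} A. Gloter and N. Yoshida, Drift estimation for rough processes under small noise asymptotic: trajectory fitting method, arXiv:2503.03347.
\bibitem{GY2} A. Gloter and N. Yoshida, Drift estimation for rough processes under small noise asymptotic: QMLE approach, arXiv:2510.09028.
\bibitem{Gu} M. Gubinelli, Controlling rough paths, \textit{J. Funct. Anal.} 216 (2004).
\bibitem{GLV} R. Guy, C. Lar\'edo and E. Vergu, Parametric inference for discretely observed multidimensional diffusions with small diffusion coefficient, \textit{Stochastic Process. Appl.} 124 (2014).
\bibitem{Ku} Yu. A. Kutoyants, \textit{Identification of Dynamical Systems with Small Noise}, Kluwer, 1994.
\bibitem{LT} Y. Liu and S. Tindel, Discrete rough paths and limit theorems, arXiv:1707.01783.
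\bibitem{LSS} H. Long, Y. Shimizu and W. Sun, Least squares estimators for discretely observed stochastic processes driven by small L\'evy noises, \textit{J. Multivariate Anal.} 116 (2013).
\bibitem{Na} S. Nakajima, The maximum likelihood type estimator of SDEs with fractional Brownian motion under small noise asymptotics in the rough case, arXiv:2406.07804.
\bibitem{NNS} S. Nakajima, S. Nakamura and Y. Shimizu, Least squares estimators for discretely observed stochastic processes driven by small fractional noise, arXiv:2201.08462.
\bibitem{NS} S. Nakajima and Y. Shimizu, Parameter estimation of stochastic differential equation driven by small fractional noise, arXiv:2201.00372.
\bibitem{No} I. Nourdin, A change of variable formula for the 2D fractional Brownian motion of Hurst index $H=1/4$, \textit{J. Funct. Anal.} 256 (2009).
\bibitem{Nu} D. Nualart, \textit{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
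\bibitem{NT} D. Nualart and S. Tindel, A construction of the rough path above fractional Brownian motion using Volterra's representation, \textit{Ann. Probab.} 39 (2011).
\bibitem{SU} M. S{\o}rensen and M. Uchida, Small-diffusion asymptotics for discretely sampled stochastic differential equations, \textit{Bernoulli} 9 (2003).
\bibitem{Un} J. Unterberger, A central limit theorem for the rescaled L\'evy area of two-dimensional fractional Brownian motion with Hurst index $H<1/4$, arXiv:0808.3458.
\end{thebibliography}
\end{document}
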